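\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\let\labelindent\relax
\usepackage{enumitem}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\mP{\mathbb{P}}
\def\mE{\mathbb{E}}
\def\mQ{\mathbb{Q}}
\def\mR{\mathbb{R}}
\def\off{\theta^{\mathrm{off}}}
\DeclareMathOperator{\logit}{logit}
\newcommand{\Abs}[1]{\lVert #1\rVert}

\begin{document}
\title{Recursive Identification of Binary-Valued Systems With the Error Exponent of Maximum Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how fast the probability of a fixed estimation error can decay when a binary-valued system is identified online with fixed memory. A projection-free recursion is given that uses no prior information on the parameter. Under ergodic inputs, its error exponent equals that of the offline maximum likelihood estimate at every radius below a positive threshold. For logistic noise, the equality holds under arbitrary uniform persistent excitations, and the exponent is Bahadur's bound, which no consistent estimate can exceed. For Gaussian noise and arbitrary such inputs, the loss at radius $r$ is $O(r^5)$, against an exponent of order $r^2$. If a bound on the parameter is known, a second fixed-memory recursion removes the restriction on the radius, and for logistic noise it attains Bahadur's bound for every error event. Without such a bound, the last property is proved to be impossible for all continuous finite-dimensional recursions.
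\end{abstract}

\section{Introduction}

A binary-valued sensor reports only whether a signal lies below a threshold. Identification from such sensors has been studied systematically since \cite{WZY}. An offline method, such as maximum likelihood (ML), may revisit the whole record. An online method keeps a state of fixed dimension and discards each observation after using it. This paper is concerned with how much reliability is lost by doing so.

For fixed thresholds and non-periodic inputs, the online algorithms in \cite{GZ,ZZG,ZG,HWZ} need a known bounded set containing the parameter. Ke, Wang, Zhao and Zhang \cite{Ke} dispensed with this set by using a stochastic approximation (SA) algorithm without projections. Recently, Li, Shao, Zhang and Zhao \cite{Li} attained the Cram\'er--Rao bound without prior information, by a two-step algorithm for Gaussian noise. Hence recursion costs nothing for errors of order $k^{-1/2}$, where $k$ is the sample size.

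The Cram\'er--Rao bound does not determine the probability that the error exceeds a fixed tolerance. This probability, the distribution tail, is the central object of \cite{Ke}, where it is bounded by $O(\exp(-mk^{1-\varepsilon}))$ for every $\varepsilon>0$. The $\varepsilon$ cannot be removed for that algorithm (Proposition~\ref{prop:zero}). Offline estimates do better. Large deviation rates of empirical measure methods under periodic inputs are given in \cite{HWY}. In statistics, Bahadur \cite{Bahadur,BZG} bounded the error exponent of every consistent estimate by a Kullback--Leibler divergence. ML attains this bound in full exponential families, but in general not in curved ones \cite{Fu,KK}.

For recursive methods, there are large deviation results \cite{DK,HLNW} and concentration bounds \cite{FM} for SA. There are also one-pass methods that match the covariance or the leading risk term of an offline estimate \cite{FGKS,BGP}. These results do not give a fixed-memory recursion with the offline exponent at a fixed radius. The difficulty is that every binary record has probability at least $e^{-ck}$, so no record is negligible on the exponential scale. On some records, a fixed-memory estimate is necessarily far from the ML estimate (Remark~\ref{rem:noequiv}).

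We show that the two exponents can nevertheless be equal. The paper makes three contributions.
\begin{enumerate}[label=\roman*)]
\item A projection-free algorithm with $O(n^2)$ memory and work per step is given for an $n$-dimensional parameter. For every parameter, it has exactly the offline error exponent at all radii in an interval $(0,r_0]$, provided that the input is ergodic or the noise is logistic. In the logistic case this exponent is optimal among all consistent estimates. In the remaining cases the loss is of higher order in the radius, and the tail is still $O(e^{-mk})$ (Theorem~\ref{thm:main} and Corollary~\ref{cor}). To our knowledge, this is the first exact result of its kind for recursive identification under non-periodic inputs.
\item Prior information is shown to have a value that no design can replace. With a known bound on the parameter, fixed memory suffices at every radius and, for logistic noise, for every error event (Theorem~\ref{thm:prior}). Without it, no continuous finite-dimensional recursion is optimal for every event (Theorem~\ref{thm:imp}).
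\item A method is developed for comparing the exponents of two estimates that are not exponentially equivalent. The recursion error is bounded by the accumulated squared error of an SA algorithm. That quantity is then controlled under the exponentially tilted law that causes the deviation, instead of the true law.
\end{enumerate}

Section~\ref{sec:form} states the problem, and Section~\ref{sec:algo} presents the algorithm. Section~\ref{sec:tail} proves the results on the distribution tail. Section~\ref{sec:con} lists the questions that remain.

\subsection*{Notation}
$\Abs{\cdot}$ is the Euclidean norm, $I_n$ is the identity matrix, and $I_{\{\cdot\}}$ is the indicator function. Put $\logit q=\ln(q/(1-q))$ and $\omega(t)=\min\{t^2,|t|\}$. The moving average of a sequence $\{\chi_i\}$ is written $[\chi]_i^L=L^{-1}\sum_{l=0}^{L-1}\chi_{i+l}$. The letter $c$ denotes a finite positive constant that may change from line to line. It does not depend on the time, the window length $L$, the observations, or points and radii ranging over a fixed bounded set.

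\section{Problem formulation}\label{sec:form}

The system and its sensor are
\begin{equation}\label{sys}
y_k=\phi_k^\top\theta+d_k,\qquad s_k=I_{\{y_k\le C\}},\qquad k\ge1 .
\end{equation}
The regressor $\phi_k\in\mR^n$, the threshold $C$ and the observation $s_k$ are available. The parameter $\theta\in\mR^n$ is unknown.

\begin{assumption}\label{a1}
The regressors are deterministic, $\Abs{\phi_k}\le M$, and for some integer $N\ge1$ and some $\delta>0$,
\begin{equation}\label{pe}
\frac1N\sum_{i=k}^{k+N-1}\phi_i\phi_i^\top\ge\delta I_n,\qquad k\ge1 .
\end{equation}
\end{assumption}

\begin{assumption}\label{a2}
The $d_k$ are independent and identically distributed (i.i.d.). Their distribution function $F$ is known and has a positive continuous density $f$.
\end{assumption}

Put $p(z)=F(C-z)$. Under the law $\mP_u$ of the system with parameter $u$, the $s_k$ are independent with means $p(\phi_k^\top u)$. A \emph{score} is a function
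\[
g(s,z)=h(z)\,(s-p(z)),\qquad h>0 .
\]
The \emph{likelihood score} has $h(z)=f(C-z)/[p(z)(1-p(z))]$. The score used in \cite{Ke} has $h\equiv1$. Primes denote derivatives in $z$.

\begin{assumption}\label{a3}
For $s=0,1$, the derivative $g'(s,\cdot)$ exists and is locally Lipschitz. There is $\bar g<\infty$ such that, for all $z$,
\[
0<g'(s,z)\le\bar g,\qquad |g(s,z)-zg'(s,z)|\le\bar g,\qquad zg(s,z)\ge-\bar g .
\]
\end{assumption}

\begin{remark}
The score with $h\equiv1$ satisfies Assumption~\ref{a3} if $f$ is locally Lipschitz, $(1+|x|)f(x)$ is bounded and $\mE|d_k|<\infty$. This includes Gaussian, logistic, Laplacian and finite-variance $t$ noise. The likelihood score satisfies it for logistic noise, where $h$ is constant, and for Gaussian noise. Indeed, for unit variance, $g(1,z)=H(z-C)$ and $g(0,z)=-H(C-z)$, where $H=f/(1-F)$. Here $0<H'<1$. As $t\to\infty$, $H(t)=t+O(1/t)$ and $H'(t)=1+O(t^{-2})$. As $t\to-\infty$, both decay faster than any power.
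\end{remark}

Assumptions~\ref{a1}--\ref{a3} are in force throughout. Define
\[
X_i(u)=\phi_i\,g(s_i,\phi_i^\top u),\qquad G_k(u)=\sum_{i=1}^kX_i(u).
\]
For $k\ge N$, $G_k$ is the gradient of a strictly convex function. The \emph{offline estimate} $\off_k$ is its zero, and is set to $\infty$ if there is none. For the likelihood score it is the ML estimate. Its performance, and the best possible performance, are described by
\begin{align*}
J_k(u)&=-\inf_{\lambda\in\mR^n}\ln\mE_\theta\,e^{-\lambda^\top G_k(u)}, & J_k^*(r)&=\min_{\Abs{u-\theta}=r}J_k(u),\\
K_k(u)&=\mE_u\ln\frac{\mP_u(s_1,\dots,s_k)}{\mP_\theta(s_1,\dots,s_k)}, & K_k^*(r)&=\min_{\Abs{u-\theta}=r}K_k(u).
\end{align*}
Theorem~\ref{thm:off} shows that $J_k^*(r)$ is the offline exponent and that $K_k^*(r)$ is Bahadur's bound. Their ratios to $k$ need not converge, so we compare exponents up to $o(k)$. The goal is to attain $J_k^*(r)$ recursively.

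\begin{definition}
The input is \emph{ergodic} if there is a probability measure $\mu$ on $\{\Abs{\phi}\le M\}$ such that, for every continuous function $\chi$,
\begin{equation}\label{erg}
\lim_{L\to\infty}\limsup_{k\to\infty}\frac1k\sum_{i=1}^k\Big|[\chi(\phi)]_i^L-\int\chi\,d\mu\Big|=0 .
\end{equation}
The problem is \emph{flat} if the noise is logistic and $g$ is the likelihood score, or if the regressors take only $n$ distinct values.
\end{definition}

Periodic and almost periodic inputs are ergodic. By the pointwise and mean ergodic theorems, so is almost every path of a bounded stationary ergodic process. Neither property is assumed unless stated.

\section{Identification algorithm}\label{sec:algo}

We first record why the algorithm of \cite{Ke} cannot reach the goal. The mechanism is known for scalar Robbins--Monro procedures \cite{KR}.

\begin{proposition}\label{prop:zero}
Let $\vartheta_k=\vartheta_{k-1}+\frac{\beta}{k}\phi_k\big(p(\phi_k^\top\vartheta_{k-1})-s_k\big)$. For every $\beta>0$, every initial value and every $r>0$,
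\[
\ln\mP_\theta\{\Abs{\vartheta_k-\theta}\ge r\}=o(k).
\]
\end{proposition}

The proof is in the Appendix.

We therefore use SA only as a \emph{pilot}, which selects the point at which each score is linearized. The estimate solves the sum of the linearized equations. Choose any $x_0,\hat\theta_0\in\mR^n$ and $P_0>0$. With $z_k=\phi_k^\top x_{k-1}$ and $a_k=g'(s_k,z_k)$, the algorithm is
\begin{equation}\label{algo}
\begin{aligned}
x_k&=x_{k-1}-\rho_k\phi_k\,g(s_k,z_k),\\
P_k&=P_{k-1}-\frac{a_kP_{k-1}\phi_k\phi_k^\top P_{k-1}}{1+a_k\phi_k^\top P_{k-1}\phi_k},\\
\hat\theta_k&=\hat\theta_{k-1}-P_k\phi_k\big(g(s_k,z_k)+a_k(\phi_k^\top\hat\theta_{k-1}-z_k)\big).
\end{aligned}
\end{equation}
Write $\tilde\theta_k=\hat\theta_k-\theta$. The step-sizes $\{\rho_k,k\ge0\}$ are positive and non-increasing. With $\sigma_k=\sum_{i=0}^k\rho_i$, they satisfy
\begin{equation}\label{step}
\sum_{k}\rho_k^2<\infty,\qquad \big(\rho_k^{-1}-\rho_{k-1}^{-1}\big)\sqrt{\sigma_k}\to0 .
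\end{equation}
These conditions imply $\sigma_k=o(\sqrt k)$, $\ln k=O(\sigma_k)$ and $\rho_k^2\sigma_k\le\rho_k\sum_i\rho_i^2\to0$.

\begin{remark}
One may take $\rho_k=\beta(k+1)^{-a}$ with any $\beta>0$ and $a\in(\frac12,1)$. The choice $\rho_k=\ln^2(k+8)/(k+8)$ gives $\sigma_k=O(\ln^3k)$. The algorithm needs no bound on $\theta$ and no knowledge of $M$, $N$ or $\delta$.
\end{remark}

\begin{remark}
The two-step structure is that of \cite{ZG} and, most closely, \cite{Li}. Algorithm \eqref{algo} differs from \cite{Li} in two ways. The pilot step-size is deterministic and of larger order than $1/k$. The weight $a_k$ is the observed derivative of the score, in place of its expectation. The first is used in Lemma~\ref{lem:pilot}, and the second in \eqref{taylor}.
\end{remark}

\section{Distribution tail}\label{sec:tail}

In this section $\Theta$ is a closed ball containing $\theta$, and $k\ge N$. Except in Section~\ref{sub:prior}, the ball appears only in the analysis. By \eqref{pe}, $\sum_{i\le k}\phi_i\phi_i^\top\ge\frac{\delta k}{2}I_n$. Hence, for every record,
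\begin{equation}\label{mono}
(w-u)^\top\big(G_k(w)-G_k(u)\big)\ge c_1k\Abs{w-u}^2,\qquad u,w\in\Theta,
\end{equation}
with $c_1>0$. Moreover, $G_k$ is bounded by $ck$ and is $ck$-Lipschitz on $\Theta$. The constants $c_1$, $c_2$ and $\gamma$ of this section depend only on $\Theta,M,N,\delta,p$ and $g$.

\subsection{Tilted laws}

The first lemma describes the most likely way for the offline estimate to reach a point $u$.

\begin{lemma}\label{lem:tilt}
Let $u\in\Theta$ and $r=\Abs{u-\theta}$. The infimum defining $J_k(u)$ is attained at a unique $\lambda_k(u)$. There is a law $\mQ_{k,u}$ under which $s_1,s_2,\dots$ are independent and, on the first $k$ observations,
\begin{equation}\label{rn}
\frac{d\mP_\theta}{d\mQ_{k,u}}=\exp\big(\lambda_k(u)^\top G_k(u)-J_k(u)\big).
\end{equation}
With $m_i=\mE_{\mQ_{k,u}}X_i(u)$ and $D_{k,L}(u)=\sum_{i=1}^k\Abs{[m]_i^L}^2$, the following hold.
\begin{enumerate}[label=(\alph*)]
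\item $\Abs{\lambda_k(u)}\le c_2r$, $\ \lambda_k(u)^\top\mE_\theta G_k(u)\ge0$, and $\sum_{i=1}^km_i=0$. The functions $J_k$ and $K_k$ are $ck$-Lipschitz on $\Theta$.
\item $kr^2/c\le J_k(u)\le K_k(u)\le ckr^2$, and $D_{k,1}(u)\le c\,(K_k(u)-J_k(u))$.
\item For the likelihood score, $K_k(u)-J_k(u)\le ckr^4$. If the problem is flat, $K_k=J_k$. For the logistic likelihood score, $\lambda_k(u)=u-\theta$.
\item If the input is ergodic or the problem is flat, then
\begin{equation}\label{drift}
\inf_{L\ge1}\ \limsup_{k\to\infty}\ \frac1k\sup_{u\in\Theta}D_{k,L}(u)=0 .
\end{equation}
\end{enumerate}
\end{lemma}

The proof is in the Appendix.

\subsection{Accumulated error of the pilot}

Define
\[
S_k(u)=\sum_{i=0}^{k-1}\frac{\Abs{x_i-u}^2}{1+\Abs{x_i-u}^2}.
\]
Since $t/\sqrt{1+t^2}$ is $1$-Lipschitz and bounded by one, $S_k$ is $2k$-Lipschitz and
\begin{equation}\label{Sshift}
S_k(w)\le2S_k(u)+2k\Abs{w-u}^2 .
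\end{equation}
The next lemma shows that, under $\mQ_{k,u}$ and \eqref{drift}, it is exponentially costly for the pilot to spend a positive fraction of the time away from $u$.

\begin{lemma}\label{lem:pilot}
There is $\gamma>0$ such that, for all $u\in\Theta$, $k\ge N$ and $L\ge1$,
\[
\ln\mE_{\mQ_{k,u}}\,e^{\gamma S_k(u)}\le cD_{k,L}(u)+cL\sigma_k .
\]
\end{lemma}

\begin{proof}
Put $e_i=x_i-u$, $V_i=\sqrt{1+\Abs{e_i}^2}$ and $v_i=e_i/V_i$. Then $S_k=S_k(u)=\sum_{i=1}^k\Abs{v_{i-1}}^2$. Steps 1--3 hold for every record.

\emph{Step 1: growth and slow variation.} Assumption~\ref{a3} gives $|g(s,z)|\le\bar g(1+|z|)$ and
\[
1+\Abs{x_i}^2\le(1+c\rho_i^2)(1+\Abs{x_{i-1}}^2)+2\bar g\rho_i .
\]
Thus $V_i\le c\sqrt{\sigma_i}$, which is the analogue of the worst-case bound in \cite{Ke}. Also $\Abs{e_i-e_{i-1}}\le c\rho_iV_{i-1}$. Comparing the unit vectors $(1,e_i)/V_i$ and $(1,e_{i-1})/V_{i-1}$, we get
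\[
\Abs{v_i-v_{i-1}}\le2\Abs{e_i-e_{i-1}}/V_{i-1}\le c\rho_i .
\]
Let $\zeta_i$ be $v_i$ or $v_iv_i^\top$, and let $\{\chi_i\}$ be a sequence of the same type bounded by $c$. For each $l\ge0$, summation by parts gives $|\sum_{i=1}^k\langle\zeta_{i-1},\chi_{i+l+1}-\chi_{i+l}\rangle|\le c\sigma_k$. Therefore
\begin{equation}\label{window}
\Big|\sum_{i=1}^k\big\langle\zeta_{i-1},\chi_i-[\chi]_i^L\big\rangle\Big|\le cL\sigma_k .
\end{equation}

\emph{Step 2: an upper bound.} By concavity of the square root,
\[
V_i\le V_{i-1}+\frac{V_i^2-V_{i-1}^2}{2V_{i-1}}\le V_{i-1}-\rho_iv_{i-1}^\top X_i(x_{i-1})+c\rho_i^2V_{i-1}.
\]
Divide by $\rho_i$ and sum. With $W_i=V_i-1\ge0$, this yields
\[
\sum_{i=1}^kv_{i-1}^\top X_i(x_{i-1})\le\frac{W_0}{\rho_0}+\sum_{i=1}^k\big(\rho_i^{-1}-\rho_{i-1}^{-1}+c\rho_i\big)W_{i-1}+c\sigma_k .
\]
Now $W_{i-1}\le V_{i-1}\Abs{v_{i-1}}^2\le c\sqrt{\sigma_i}\,\Abs{v_{i-1}}^2$. By \eqref{step}, there is a deterministic sequence $\varepsilon_i\to0$, independent of $u$, such that
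\begin{equation}\label{up}
\sum_{i=1}^kv_{i-1}^\top X_i(x_{i-1})\le\sum_{i=1}^k\varepsilon_i\Abs{v_{i-1}}^2+c\sigma_k .
\end{equation}

\emph{Step 3: a lower bound.} Let $\underline g>0$ be the minimum of $g'(s,z)$ over $s\in\{0,1\}$ and $|z|\le1+M\max_{w\in\Theta}\Abs w$. Put $t=\phi_i^\top e_{i-1}$. Since $g(s,\cdot)$ is increasing, $V_{i-1}\ge1$ and $|t|\le MV_{i-1}$,
\[
v_{i-1}^\top\big(X_i(x_{i-1})-X_i(u)\big)\ge\frac{\underline g\,\omega(t)}{V_{i-1}}\ge\frac{\underline g\,(\phi_i^\top v_{i-1})^2}{\max\{1,M\}} .
\]
Apply \eqref{window} with $\chi_i=\phi_i\phi_i^\top$ and $L=N$. By \eqref{pe},
\begin{equation}\label{usepe}
\sum_{i=1}^k(\phi_i^\top v_{i-1})^2\ge\delta S_k-c\sigma_k .
\end{equation}
Let $2\alpha=\underline g\delta/\max\{1,M\}$. Only finitely many $\varepsilon_i$ exceed $\alpha$, so comparison with \eqref{up} gives
\begin{equation}\label{path}
\alpha S_k\le-\sum_{i=1}^kv_{i-1}^\top X_i(u)+c\sigma_k .
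\end{equation}

\emph{Step 4: the exponential moment.} Put $Y_k=-\sum_{i=1}^kv_{i-1}^\top(X_i(u)-m_i)$. By \eqref{window} and Young's inequality,
\[
\Big|\sum_{i=1}^kv_{i-1}^\top m_i\Big|\le\frac\alpha2S_k+\frac{D_{k,L}(u)}{2\alpha}+cL\sigma_k .
\]
So \eqref{path} implies $\frac\alpha2S_k\le Y_k+cD_{k,L}(u)+cL\sigma_k$. Let $b$ be the maximum of $Mh(\phi^\top w)$ over $\Abs\phi\le M$ and $w\in\Theta$. Under $\mQ_{k,u}$ and given the past, the $i$-th term of $Y_k$ has mean zero and lies in an interval of length at most $b\Abs{v_{i-1}}$. Hoeffding's lemma gives
\[
\mE_{\mQ_{k,u}}\exp\big(\tau Y_k-\tau^2b^2S_k/8\big)\le1,\qquad \tau\in\mR .
\]
Take $\tau=2\alpha/b^2$ and $\gamma=\alpha^2/(2b^2)$. Then
\[
\gamma S_k\le\tau Y_k-\tau^2b^2S_k/8+cD_{k,L}(u)+cL\sigma_k,
\]
and the lemma follows.
\end{proof}

\subsection{Comparison with the offline estimate}

Let $\tilde G_k$ be a vector field on $\Theta$ determined by $s_1,\dots,s_k$. We call it a \emph{$\kappa$-surrogate} if, for every record, it is the gradient of a strictly convex $C^1$ function and
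\begin{equation}\label{sur}
\Abs{\tilde G_k(u)-G_k(u)}\le\kappa S_k(u)+c,\qquad u\in\Theta .
\end{equation}
Let $\mathcal E_k(r)$ be the event that $\tilde G_k$ has no zero in $\{\Abs{u-\theta}<r\}$.

\begin{lemma}\label{lem:comp}
Let $\tilde G_k$ be a $\kappa$-surrogate, and let $r>0$ satisfy $\varepsilon:=\kappa c_2r/\gamma\le1$.
\begin{enumerate}[label=(\alph*)]
\item For every nonempty $A\subseteq\Theta\cap\{\Abs{u-\theta}\le r\}$ and every $L\ge1$,
\[
\ln\mP_\theta\big\{\lambda_k(u)^\top\tilde G_k(u)\le0\text{ for some }u\in A\big\}\le-\inf_AJ_k+c\varepsilon\sup_AD_{k,L}+cL\sigma_k .
\]
\item If $\{\Abs{u-\theta}\le r\}$ lies in the interior of $\Theta$, then for every $L\ge1$,
\[
\ln\mP_\theta(\mathcal E_k(r))\le-J_k^*(r)+c\varepsilon\sup_{\Abs{u-\theta}=r}D_{k,L}(u)+cL\sigma_k .
\]
\item If, in addition, $\kappa=0$ or \eqref{drift} holds, then $\ln\mP_\theta(\mathcal E_k(r))=-J_k^*(r)+o(k)$.
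\end{enumerate}
\end{lemma}

\begin{proof}
(a) The set $\{(u,\lambda_k(u)):u\in A\}\subset\mR^{2n}$ is bounded uniformly in $k$. So it has a $1/k$-dense subset with at most $ck^{2n}$ elements. If $\lambda_k(u)^\top\tilde G_k(u)\le0$, then \eqref{sur} and Lemma~\ref{lem:tilt}(a) give
\begin{equation}\label{net}
\lambda_k(u)^\top G_k(u)\le\varepsilon\gamma S_k(u)+c .
\end{equation}
By the bounds on $G_k$ and $S_k$, moving $(u,\lambda_k(u))$ by $1/k$ changes each side by at most a constant. Hence \eqref{net}, with a larger $c$, holds at a point of the finite subset. For a fixed such point, \eqref{rn} and Jensen's inequality bound the probability of \eqref{net} by
\[
e^{c-J_k(u)}\,\mE_{\mQ_{k,u}}e^{\varepsilon\gamma S_k(u)}\le e^{c-J_k(u)}\big(\mE_{\mQ_{k,u}}e^{\gamma S_k(u)}\big)^{\varepsilon}.
\]
Apply Lemma~\ref{lem:pilot}, sum over the subset, and use $\ln k=O(\sigma_k)$.

(b) For $t\in[0,1]$, the field $t\tilde G_k+(1-t)\mE_\theta G_k$ has a strictly convex potential. Let $u_t$ be its minimizer over $\{\Abs{u-\theta}\le r\}$. By uniqueness and compactness, $u_t$ is continuous in $t$. Since $\mE_\theta G_k(\theta)=0$, we have $u_0=\theta$. On $\mathcal E_k(r)$, the point $u_1$ lies on the sphere $\Abs{u-\theta}=r$.

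Let $t^*>0$ be the first time at which $u_t$ is on the sphere, and put $u=u_{t^*}$. The field vanishes at $u_t$ for $t<t^*$. By continuity,
\[
t^*\tilde G_k(u)+(1-t^*)\mE_\theta G_k(u)=0,
\]
where the expectation is taken before substituting $u$. Lemma~\ref{lem:tilt}(a) then gives $\lambda_k(u)^\top\tilde G_k(u)\le0$. Apply (a) with $A$ equal to the sphere.

(c) The upper bound follows from (b) by letting $k\to\infty$ and then taking the infimum over $L$.

For the lower bound, fix $\eta>0$ so small that $4\kappa\eta\le c_1$ and $\{\Abs{w-\theta}\le r+2\eta\}\subseteq\Theta$. Move a minimizer in the definition of $J_k^*(r)$ radially outward by $\eta$, and call the result $u$. Then $J_k(u)\le J_k^*(r)+c\eta k$.

Under $\mQ_{k,u}$, $G_k(u)$ is a sum of bounded independent vectors and has mean zero. By Lemma~\ref{lem:pilot}, Jensen's inequality and the hypothesis, $\kappa\,\mE_{\mQ_{k,u}}S_k(u)=o(k)$. So the event
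\[
\mathcal F_k=\big\{\Abs{G_k(u)}\le k^{2/3},\ \ \kappa S_k(u)\le c_1\eta k/8\big\}
\]
has $\mQ_{k,u}$-probability tending to one. On $\mathcal F_k$, for $\Abs{w-u}=\eta$ and large $k$, \eqref{mono}, \eqref{Sshift} and \eqref{sur} give
\[
\eta^{-1}(w-u)^\top\tilde G_k(w)\ge c_1\eta k-k^{2/3}-\frac{c_1\eta k}{4}-2\kappa\eta^2k-c>0 .
\]
Thus the potential of $\tilde G_k$ has an interior minimum on $\{\Abs{w-u}\le\eta\}$. This point is the only zero of $\tilde G_k$, and its distance from $\theta$ exceeds $r$. Hence $\mathcal F_k\subseteq\mathcal E_k(r)$. By \eqref{rn}, for large $k$,
\[
\ln\mP_\theta(\mathcal E_k(r))\ge-J_k^*(r)-c\eta k-ck^{2/3}-\ln2 .
\]
Since $\eta$ can be arbitrarily small, the proof is complete.
\end{proof}

We can now identify the two benchmarks. Both are classical for i.i.d. data \cite{Bahadur,BZG,KK}.

\begin{theorem}\label{thm:off}
Let $r>0$.
\begin{enumerate}[label=(\alph*)]
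\item $\ln\mP_\theta\{\Abs{\off_k-\theta}\ge r\}=-J_k^*(r)+o(k)$.
\item Let $T_k$ be any estimate that converges in probability to $u$ under $\mP_u$, for every $u$. For every open set $A$ and every $u\in A$, we have $\ln\mP_\theta\{T_k\in A\}\ge-K_k(u)-o(k)$. Moreover,
\[
\ln\mP_\theta\{\Abs{T_k-\theta}\ge r\}\ge-K_k^*(r)-o(k).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Lemma~\ref{lem:comp}(c) with $\tilde G_k=G_k$, $\kappa=0$ and $\Theta$ large enough.

For (b), consider the event that $T_k\in A$ and $\ln(d\mP_u/d\mP_\theta)\le K_k(u)+k^{2/3}$. Its $\mP_u$-probability tends to one, by consistency and Chebyshev's inequality. Changing measure proves the first claim. Apply it to $A=\{\Abs{w-\theta}>r\}$ and each point of a finite $\eta$-net of the sphere of radius $r+\eta$. Since $K_k$ is $ck$-Lipschitz, this gives the lower bound $-K_k^*(r)-c\eta k-o(k)$ for every $\eta\in(0,1)$.
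\end{proof}

\subsection{Error exponent without prior information}

\begin{theorem}\label{thm:main}
For every $\theta\in\mR^n$ there is $r_0>0$ such that Algorithm \eqref{algo} has the following properties for all $r\in(0,r_0]$.
\begin{enumerate}[label=(\alph*)]
\item If the input is ergodic or the problem is flat, then
\[
\ln\mP_\theta\{\Abs{\tilde\theta_k}\ge r\}=-J_k^*(r)+o(k),
\qquad\text{so that}\qquad
\frac{\ln\mP_\theta\{\Abs{\hat\theta_k-\theta}\ge r\}}{\ln\mP_\theta\{\Abs{\off_k-\theta}\ge r\}}\to1 .
\]
\item If the problem is flat, Bahadur's bound is attained: for all $k\ge N$,
\[
\ln\mP_\theta\{\Abs{\tilde\theta_k}\ge r\}\le-K_k^*(r)+c\sigma_k .
\]
\item In all cases, for $k\ge N$,
\[
\ln\mP_\theta\{\Abs{\tilde\theta_k}\ge r\}\le-J_k^*(r)+ckr^{q}+c\sigma_k,
\]
where $q=5$ for the likelihood score and $q=3$ for a general score.
\end{enumerate}
The constant $c$ does not depend on $k$ or $r$.
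\end{theorem}

\begin{proof}
Take $\Theta=\{\Abs{u-\theta}\le1\}$ and define
\[
\hat G_k(u)=P_0^{-1}(u-\hat\theta_0)+\sum_{i=1}^k\phi_i\big(g(s_i,z_i)+a_i(\phi_i^\top u-z_i)\big).
\]
The matrix inversion lemma gives $P_k^{-1}=P_{k-1}^{-1}+a_k\phi_k\phi_k^\top>0$. By induction, $\hat G_k(u)=P_k^{-1}(u-\hat\theta_k)$. So $\hat G_k$ is the gradient of a strictly convex quadratic, and its only zero is $\hat\theta_k$.

For $z^\circ$ in a bounded interval and \emph{every} $z\in\mR$,
\begin{equation}\label{taylor}
\big|g(s,z^\circ)-g(s,z)-g'(s,z)(z^\circ-z)\big|\le c\min\{(z^\circ-z)^2,1\}.
\end{equation}
If $|z^\circ-z|\le1$, this holds because $g'$ is locally Lipschitz. Otherwise, Assumption~\ref{a3} bounds the left side by $|g(s,z^\circ)|+\bar g+\bar g|z^\circ|$. Take $z^\circ=\phi_i^\top u$ and $z=z_i$, and sum over $i$. It follows that $\hat G_k$ is a $\kappa$-surrogate for some finite $\kappa>0$, and $\mathcal E_k(r)=\{\Abs{\tilde\theta_k}\ge r\}$.

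Put $r_0=\min\{1/2,\gamma/(\kappa c_2)\}$. Part (a) follows from Lemmas~\ref{lem:tilt}(d) and \ref{lem:comp}(c), Theorem~\ref{thm:off}(a), and $J_k^*(r)\ge kr^2/c$. Next, Lemma~\ref{lem:comp}(b) with $L=1$ and Lemma~\ref{lem:tilt}(b) give
\[
\ln\mP_\theta\{\Abs{\tilde\theta_k}\ge r\}\le-J_k^*(r)+cr\max_{\Abs{u-\theta}=r}\big(K_k(u)-J_k(u)\big)+c\sigma_k .
\]
Parts (b) and (c) now follow from Lemma~\ref{lem:tilt}(b) and (c).
\end{proof}

\begin{remark}
In (a) and (b) the radius is fixed, and no limit $r\to0$ is taken. The reason for the exact equality is visible in Lemma~\ref{lem:comp}(a). An excursion of the pilot with $S_k(u)=t$ can increase the likelihood ratio by a factor $e^{\kappa c_2rt}$, but its tilted probability is at most $e^{-\gamma t+o(k)}$. For $r\le r_0$, the gain never exceeds the cost.
\end{remark}

\begin{corollary}\label{cor}
For every $\theta\in\mR^n$ and every $r>0$, there is $m>0$ such that
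\[
\mP_\theta\Big\{\sup_{j\ge k}\Abs{\tilde\theta_j}\ge r\Big\}=O(e^{-mk}).
\]
Moreover, $\hat\theta_k-\off_k=O(\sigma_k/k)=o(k^{-1/2})$ almost surely.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}(c) and Lemma~\ref{lem:tilt}(b), $\mP_\theta\{\Abs{\tilde\theta_k}\ge r\}\le\exp(-kr^2/c+c\sigma_k)$ for all sufficiently small $r$. Summing over time proves the first claim. Taking $r^2$ to be a large multiple of $\sigma_k/k$, the Borel--Cantelli lemma gives $k\Abs{\tilde\theta_k}^2=O(\sigma_k)$ almost surely.

At $u=\theta$, the tilted law is $\mP_\theta$ and $D_{k,1}=0$. So Lemma~\ref{lem:pilot} and the Borel--Cantelli lemma give $S_k(\theta)=O(\sigma_k)$ almost surely. By \eqref{Sshift} and \eqref{sur}, $G_k(\hat\theta_k)=O(\sigma_k)$. Finally, $\off_k\to\theta$ almost surely by Theorem~\ref{thm:off}(a), and \eqref{mono} proves the second claim.
\end{proof}

\begin{remark}
Thus $\hat\theta_k$ inherits the limit law and the law of the iterated logarithm of the offline estimate, without the condition on the step-size coefficient in \cite{Ke}. For Gaussian noise, such conclusions were already obtained for the algorithm of \cite{Li}. The new conclusions concern the tail.
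\end{remark}

\begin{remark}
For bounded ergodic inputs, Theorem~\ref{thm:main}(a) remains true if \eqref{pe} is replaced by $\int\phi\phi^\top d\mu\ge\delta I_n$. Indeed, \eqref{pe} is used in only two places. The bound $\sum_{i\le k}\phi_i\phi_i^\top\ge\frac{\delta k}2I_n$ still holds for large $k$. In \eqref{usepe}, a window of length $L$ adds the error $\sum_{i\le k}\Abs{[\phi\phi^\top]_i^L-\int\phi\phi^\top d\mu}$. Divided by $k$, this vanishes as $k\to\infty$ and then $L\to\infty$, just as $D_{k,L}/k$ does. Hence bounded i.i.d. regressors with a nonsingular second moment matrix are covered, conditionally on the input.
\end{remark}

\subsection{Error exponent with a known bound}\label{sub:prior}

The restriction $r\le r_0$ comes from the size of $\kappa$. On a known ball $\Theta=\{\Abs u\le R\}$, we can make $\kappa$ as small as we wish. We combine polynomial approximate sufficient statistics \cite{HAB} with a tangent correction at the pilot.

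Suppose that $g(s,\cdot)\in C^2$, and let $\epsilon_0>0$. By the Weierstrass theorem, write $g(s,\cdot)=\Pi_s+\varrho_s$, where $\Pi_s$ is a polynomial and $|\varrho_s''|\le\epsilon_0$ on $[-MR,MR]$. Let $\bar z_i$ be the point of this interval nearest to $z_i$. Define
\begin{equation}\label{algo2}
\begin{aligned}
\check g_i(z)&=\Pi_{s_i}(z)+\varrho_{s_i}(\bar z_i)+\varrho_{s_i}'(\bar z_i)(z-\bar z_i),\\
\check G_k(u)&=\check G_{k-1}(u)+\phi_k\,\check g_k(\phi_k^\top u),\qquad\check G_0=0 .
\end{aligned}
\end{equation}
The state consists of $x_k$ and the coefficients of the polynomial field $\check G_k$. Its dimension does not depend on $k$. The estimate $\check\theta_k$ minimizes the potential of $\check G_k$ over $\Theta$.

\begin{theorem}\label{thm:prior}
There is $\epsilon_0>0$, depending only on $R,M,N,\delta,p$ and $g$, for which the following hold.
\begin{enumerate}[label=(\alph*)]
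\item If the input is ergodic or the problem is flat, then whenever $r>0$ and $\Abs\theta+r<R$,
\[
\ln\mP_\theta\{\Abs{\check\theta_k-\theta}\ge r\}=-J_k^*(r)+o(k).
\]
\item For the logistic likelihood score, every $\Abs\theta\le R$, every set $A\subseteq\mR^n$ and every $k\ge N$,
\begin{equation}\label{global}
\ln\mP_\theta\{\check\theta_k\in A\}\le-\inf_{u\in A}K_k(u)+c\sigma_k .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
For $|z|\le MR$, Taylor's formula gives
\[
|\check g_i(z)-g(s_i,z)|\le\frac{\epsilon_0}2(z-\bar z_i)^2,\qquad|\check g_i'(z)-g'(s_i,z)|\le2MR\epsilon_0 .
\]
For small $\epsilon_0$, the second bound makes $\check g_i'$ positive, so the potential of $\check G_k$ is strictly convex on $\Theta$. For $u\in\Theta$ and $t=\Abs{x_{i-1}-u}$,
\[
(\phi_i^\top u-\bar z_i)^2\le M^2\min\{t^2,4R^2\}\le M^2(1+4R^2)\frac{t^2}{1+t^2}.
\]
So $\check G_k$ is a $\kappa$-surrogate with $\kappa=\epsilon_0M^3(1+4R^2)/2$. Decrease $\epsilon_0$ until $2R\kappa c_2\le\gamma$. Lemma~\ref{lem:comp} then applies for all $\theta\in\Theta$ and $r\le2R$.

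In (a), the event is $\mathcal E_k(r)$, and Lemma~\ref{lem:comp}(c) gives the result. In (b), optimality over $\Theta$ gives $(\check\theta_k-\theta)^\top\check G_k(\check\theta_k)\le0$. By Lemma~\ref{lem:tilt}(c), $\lambda_k(u)=u-\theta$ and $J_k=K_k$. Apply Lemma~\ref{lem:comp}(a) to $A\cap\Theta$, with $L=1$ and $D_{k,1}=0$.
\end{proof}

\begin{remark}
If $\Abs\theta\le R_0$ is known, take $R=4R_0$ and project $\check\theta_k$ onto $\{\Abs u\le R_0\}$. The projection does not increase the error, and errors above $2R_0$ cannot occur. By (a), for ergodic inputs or flat problems, the resulting exponent is at least the offline exponent at \emph{every} radius.
\end{remark}

\subsection{Necessity of prior information}

A \emph{continuous recursion of dimension $\nu$} has a fixed initial state and the form
\[
\xi_k=\Psi_k(\xi_{k-1},\phi_k,s_k),\qquad T_k=\Gamma_k(\xi_k).
\]
The states lie in a subset of $\mR^\nu$, each $\Psi_k$ is continuous, and each $\Gamma_k$ is arbitrary. Algorithms \eqref{algo} and \eqref{algo2} have this form. The next theorem shows that no such recursion satisfies \eqref{global} for all $\theta$, even with a remainder $o(k)$ and with $M$, $N$ and $\delta$ known. The use of the Borsuk--Ulam theorem against continuous encodings is familiar from approximation theory \cite{DHM}.

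\begin{theorem}\label{thm:imp}
Let $n=1$, $C=0$ and $F(x)=1/(1+e^{-x})$. For every continuous recursion of finite dimension, there are an input sequence in $[1,2]$, a parameter $\theta$ and a closed half-line $A\not\ni\theta$ such that
\[
\ln\mP_\theta\{T_k\in A\}\ge-\inf_{u\in A}K_k(u)+k\qquad\text{for infinitely many }k .
\]
\end{theorem}

\begin{proof}
Use the likelihood score, so that $G_k(a)=\sum_{i\le k}\phi_i(s_i-p(\phi_ia))$. For every record and all $a,\theta\in\mR$,
\begin{equation}\label{ident}
\ln\mP_\theta(s_1,\dots,s_k)=\ln\mP_a(s_1,\dots,s_k)-K_k(a)+(a-\theta)G_k(a).
\end{equation}

\emph{Step 1: a family of inputs.} For $w$ in the unit sphere of $\mR^{\nu+1}$ and $1\le l\le\nu+1$, put
\[
\varphi_l(w)=1+\frac{l-\frac12+\frac13w_l}{\nu+1},\qquad H_w(a)=\sum_{l=1}^{\nu+1}\frac{\varphi_l(w)}{1+e^{-\varphi_l(w)a}} .
\]
The $\varphi_l$ range over disjoint subintervals of $(1,2)$. The poles of the meromorphic function $H_w$ in the disc $|a|<\pi$ are $\pm\pi\sqrt{-1}/\varphi_l(w)$, and they determine $w$. So $H_w$ and $H_{-w}$ cannot agree on $[0,1]$. By compactness of the sphere, there are a finite set $\mathcal A\subset[0,1]$ and $\eta>0$ such that
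\begin{equation}\label{sep}
\max_{a\in\mathcal A}|H_w(a)-H_{-w}(a)|\ge\eta\qquad\text{for all }w .
\end{equation}

\emph{Step 2: two records with the same state.} Suppose that $k_0$ inputs in $[1,2]$ have been chosen, and take a large integer $m\ge8k_0$. Append $m$ copies of each $\varphi_l(w)$, and let all observations so far equal one. The resulting state is a continuous function of $w$ with values in $\mR^\nu$. By the Borsuk--Ulam theorem, some pair $w,-w$ gives the same state. Choose $a\in\mathcal A$ by \eqref{sep}. The two values of $G(a)$ differ by at least $m\eta$, and their midpoint $Y$ lies in $[0,\,2k_0+2(\nu+1)m]$.

Append to both records $9(\nu+1)m$ inputs equal to one, with the same observations, of which $j$ equal one. This adds $j-9(\nu+1)m\,p(a)$ to both values. Since $p(a)>1/4$, we can choose $j$ so that the added amount is within one of $-Y$. Put $k=k_0+10(\nu+1)m$ and $\eta'=\eta/(33(\nu+1))$. If $m$ is large enough, one record has $G_k(a)\ge\eta'k$ and the other has $G_k(a)\le-\eta'k$. Both give the same $T_k$. Therefore one of them satisfies
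\begin{equation}\label{wrong}
\big(T_k\ge a\ \text{ and }\ G_k(a)\ge\eta'k\big)\quad\text{or}\quad\big(T_k\le a\ \text{ and }\ G_k(a)\le-\eta'k\big).
\end{equation}
Keep the inputs of that record, and repeat the construction with $k$ in place of $k_0$.

\emph{Step 3: the parameter.} We obtain a single input sequence for which, at infinitely many $k$, some observations satisfy \eqref{wrong}. Along a subsequence, the point $a$ and the alternative in \eqref{wrong} are fixed. For the first alternative, take $A=[a,\infty)$ and $\theta=a-4/\eta'$. For the second, take $A=(-\infty,a]$ and $\theta=a+4/\eta'$.

In both cases $(a-\theta)G_k(a)\ge4k$. Also $\inf_AK_k=K_k(a)$, because $K_k(u)$ increases as $u$ moves away from $\theta$. Under $\mP_a$, each value of each observation has probability at least $1/(1+e^2)>e^{-3}$. By \eqref{ident}, the single record satisfying \eqref{wrong} has $\mP_\theta$-probability at least $\exp(-K_k(a)+k)$.
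\end{proof}

\begin{remark}\label{rem:noequiv}
Here $G_k$ is $k$-Lipschitz, so \eqref{wrong} implies $|T_k-\off_k|\ge\eta'$. This happens with probability at least $e^{-ck}$ under any fixed parameter. In particular, for some admissible inputs, Algorithm \eqref{algo} is not exponentially equivalent to ML. Theorem~\ref{thm:main}(a) nevertheless holds for those inputs.
\end{remark}

\section{Conclusion}\label{sec:con}

Under ergodic inputs, or under logistic noise and arbitrary uniform persistent excitations, a projection-free recursion has exactly the error exponent of offline ML on an interval of radii. A known bound on the parameter extends the guarantee to all radii. For logistic noise, such a bound also makes Bahadur's bound attainable for all events with fixed memory, which is impossible for continuous recursions without it.

Three questions remain open. First, for Gaussian noise and non-ergodic inputs, we have only bounded the loss by $O(kr^5)$, and do not know whether it can be removed. Second, Theorem~\ref{thm:imp} uses half-lines and specially constructed inputs. It does not exclude a prior-free recursion that matches ML for all balls, or for all events under ergodic inputs. Third, the smallest state dimension needed in Theorem~\ref{thm:prior}, as a function of $R$, is unknown.

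\appendices
\section{Remaining proofs}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
Put $p_i=p(\phi_i^\top u)$, $h_i=h(\phi_i^\top u)$ and
\[
\Delta_i=\logit p(\phi_i^\top\theta)-\logit p_i,\qquad\psi_i(t)=\ln\mE_u\,e^{t(s_i-p_i)} .
\]
Then $|\Delta_i|\le cr$ and $1/c\le h_i\le c$, and $p_i$ is bounded away from $0$ and $1$. We have $\psi_i(0)=\psi_i'(0)=0$ and $0<\psi_i''\le1/4$, with $\psi_i''\ge1/c$ on $[-1,1]$. Hence
\begin{equation}\label{psi}
\omega(t)/c\le\psi_i(t)\le t^2/8,\qquad\psi_i'(t)^2\le\min\{t^2,1\}\le c\,\psi_i(t).
\end{equation}
The log-likelihood ratio is affine in the observations:
\[
\ln\frac{d\mP_\theta}{d\mP_u}=\sum_{i=1}^k\Delta_i(s_i-p_i)-K_k(u).
\]
Therefore
\begin{equation}\label{cgf}
\ln\mE_\theta\,e^{-\lambda^\top G_k(u)}=-K_k(u)+\sum_{i=1}^k\psi_i(\Delta_i-h_i\phi_i^\top\lambda).
\end{equation}
The regressors span $\mR^n$, so the right side is strictly convex and coercive. It has a unique minimizer $\lambda=\lambda_k(u)$.

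For all $i\ge1$, put $\tau_i=\Delta_i-h_i\phi_i^\top\lambda$. Let $\mQ_{k,u}$ be the product law with $\logit\mQ_{k,u}\{s_i=1\}=\logit p_i+\tau_i$. Then \eqref{rn} holds, and $m_i=h_i\phi_i\psi_i'(\tau_i)$. Evaluating \eqref{cgf} at $\lambda$ and at zero gives
\begin{equation}\label{gap}
0\le K_k(u)-J_k(u)=\sum_{i=1}^k\psi_i(\tau_i)\le\sum_{i=1}^k\psi_i(\Delta_i)=K_k(u)\le ckr^2 .
\end{equation}

(a) The first-order condition in \eqref{cgf} is $\sum_{i\le k}m_i=0$. Jensen's inequality gives $\lambda^\top\mE_\theta G_k(u)\ge J_k(u)\ge0$.

Since $\omega(t+t')\le4\omega(t)+4\omega(t')$, \eqref{psi} and \eqref{gap} imply $\sum_{i\le k}\omega(h_i\phi_i^\top\lambda)\le ckr^2$. For $\lambda\ne0$, we also have
\[
\omega(h_i\phi_i^\top\lambda)\ge c^{-1}\omega(\Abs\lambda)\,(\phi_i^\top\lambda)^2/\Abs\lambda^2 .
\]
Summing gives $\omega(\Abs\lambda)\le cr^2$. As $r$ is bounded, $\Abs\lambda\le c_2r$.

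The infimum defining $J_k$ may thus be restricted to a fixed bounded set. So $J_k$ inherits a Lipschitz constant $ck$ from $G_k$. The function $K_k$ is a sum of $k$ uniformly Lipschitz terms.

(b) By \eqref{psi} and \eqref{gap}, $\sum_{i\le k}\Abs{m_i}^2\le c(K_k(u)-J_k(u))$. It remains to bound $J_k$ from below. By \eqref{mono}, $\mE_\theta G_k(\theta)=0$ and Hoeffding's lemma, for $t>0$,
\[
-J_k(u)\le\ln\mE_\theta\,e^{-t(u-\theta)^\top G_k(u)}\le-c_1tkr^2+ct^2kr^2 .
\]
Choose $t=c_1/(2c)$.

(c) For the likelihood score, $(\logit p)'=-h$, and $h=g(1,\cdot)-g(0,\cdot)$ is $C^1$. Thus
\[
\Delta_i=\int_{\phi_i^\top\theta}^{\phi_i^\top u}h(z)\,dz=h_i\phi_i^\top(u-\theta)+O(r^2).
\]
Inserting $u-\theta$ for $\lambda$ in \eqref{cgf} gives $K_k(u)-J_k(u)\le ckr^4$. For logistic noise, $h$ is constant and the remainder vanishes. Then $u-\theta$ is the minimizer and $K_k=J_k$. If the regressors take only $n$ values, these values are linearly independent. The equations $h_i\phi_i^\top\lambda=\Delta_i$ then have a common solution, and again $K_k=J_k$.

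(d) In the flat case, $D_{k,1}=0$ by (b) and (c). Suppose that the input is ergodic. We have $m_i=\chi_{u,\lambda}(\phi_i)$, where $\chi_{u,\lambda}(\phi)$ is jointly continuous and $(u,\lambda)$ lies in a fixed compact set. These functions form a compact family in the supremum norm. By a finite net, \eqref{erg} holds uniformly over the family. That is, $\lim_L\limsup_k\epsilon_{k,L}=0$, where
\[
\epsilon_{k,L}=\sup_{u,\lambda}\frac1k\sum_{i=1}^k\Big\lVert[\chi_{u,\lambda}(\phi)]_i^L-\int\chi_{u,\lambda}\,d\mu\Big\rVert .
\]
For $\lambda=\lambda_k(u)$, the identity $\sum_{i\le k}m_i=0$ gives $\Abs{\sum_{i\le k}[m]_i^L}\le cL$. Hence $\Abs{\int\chi_{u,\lambda}\,d\mu}\le\epsilon_{k,L}+cL/k$. Since the $m_i$ are bounded, $D_{k,L}(u)/k\le c(\epsilon_{k,L}+L/k)$, which proves \eqref{drift}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:zero}]
Put $e_i=\vartheta_i-\theta$. Consider the record defined successively by $s_i=0$ if $\phi_i^\top e_{i-1}\ge0$, and $s_i=1$ otherwise. With $\hat p_i=p(\phi_i^\top\vartheta_{i-1})$,
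\[
\Abs{e_i}^2\ge\Abs{e_{i-1}}^2+\frac{2\beta}i|\phi_i^\top e_{i-1}|\min\{\hat p_i,1-\hat p_i\}+\Abs{e_i-e_{i-1}}^2 .
\]
So $\Abs{e_i}$ is non-decreasing and eventually positive. Suppose that it is bounded. Then $\hat p_i$ stays away from $0$ and $1$. By \eqref{pe} and $\Abs{e_i-e_{i-1}}\le\beta M/i$, every sufficiently late block of $N$ indices contains one with $|\phi_i^\top e_{i-1}|\ge1/c$. Since $\sum_i1/i=\infty$, this is a contradiction. Hence $\Abs{e_i}\to\infty$ along this record.

Fix $\eta\in(0,1)$. With probability at least $e^{-c\lceil\eta k\rceil}$, the first $\lceil\eta k\rceil$ observations follow this record. Whatever the later observations are, the estimate moves by at most $\beta M\ln(1/\eta)$ between times $\lceil\eta k\rceil$ and $k$. So $\Abs{e_k}\ge r$ on this event for large $k$. Let $k\to\infty$ and then $\eta\to0$.
\end{proof}

\end{document}
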